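# Whitening Spherical Gaussian Mixtures with a Number of Components Proportional to the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Whitening maps the $K$ means of a spherical Gaussian mixture model (GMM) in $\mathbb R^P$ to an orthogonal basis of $\mathbb R^K$. For fixed $K$, a scalar correction of the empirical whitening matrix is known to achieve this above the spiked-covariance phase transition. We determine what remains possible when $K/P\to\kappa\in(0,1)$. We first obtain an explicit limit for the largest principal angle between the empirical and true signal subspaces. We then locate a sharp threshold, strictly above the classical one. Below it, the condition number of the whitened means diverges for every whitening matrix built from the sample covariance. Above it, scalar corrections attain the optimal condition number, but this number exceeds one, so orthogonality cannot be restored. The lower bounds cover all functions of the data for Gaussian spiked models and for mixtures with short means.

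## 1. Introduction

Moment-based estimators of latent variable models usually begin by whitening the data [2]. Consider $N$ independent observations
$$x_n\sim\sum_{k=1}^K\omega_k\,\mathcal N(\mu_k,I_P),\qquad M_2:=\sum_{k=1}^K\omega_k\mu_k\mu_k^\top .\tag{1}$$
One seeks a $K\times P$ matrix $W$ such that $WM_2W^\top\approx I_K$. The eigenvalues of $WM_2W^\top$ are those of the Gram matrix of the vectors $\omega_k^{1/2}W\mu_k$. Up to a common scale, their distance from orthonormality is therefore measured by
$$\chi(W):=\lambda_{\max}(WM_2W^\top)/\lambda_{\min}(WM_2W^\top)\in[1,\infty].$$

Let $c=P/N$, let $\ell_1\ge\dots\ge\ell_K$ be the nonzero eigenvalues of $M_2$, and let $\hat U_K$ contain the $K$ leading eigenvectors of $\hat\Sigma=N^{-1}\sum_nx_nx_n^\top$. Boudjemaa, Kalle, Mai, Goulart and Févotte [1] constructed a diagonal $\Phi$ with $\chi(\Phi\hat U_K^\top)\to1$, provided that $K$ is fixed and $\ell_K>\sqrt c$.

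When $K$ is proportional to $P$, the existing theory does not say whether this is possible. Exact limits of principal angles are available for bounded rank [3], [4]. At proportional rank, mean-square overlaps [5], [6] and perturbative descriptions of the angles [7] are known, as are operator-norm rates up to constants [8]. Whitening depends on the worst-recovered direction at a fixed signal strength, which none of these results determines.

We have two aims: (i) to compute this worst-case alignment (Theorem 2); (ii) to find the best condition number that any whitening rule can reach (Theorem 3). We work first in the Gaussian spiked model and then transfer both results to mixtures (Theorem 4). For a mixture with $K\sim P/2$, for instance, the condition $\ell_K>\sqrt c$ must be replaced by $\ell_K>2\sqrt c$, and the constant 2 is sharp.

The starting point is an exact, almost Gaussian formula for the posterior law of the signal subspace. For fixed rank, a Gaussian approximation of this kind was used by Yun and Dudeja [9]. The factorization in Lemma 2 is the classical method for the equations of radiative transfer; see [10].

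## 2. Model and assumptions

Write $M_2=U\operatorname{Diag}(\ell_k)U^\top$ with $U^\top U=I_K$, and set $\theta_k=\ell_k/\sqrt c$.

**Assumptions.**

- **(A1) Many components.** $K/P\to\kappa\in(0,1)$ and $\sqrt c\to\gamma\in[0,\infty)$, with $\kappa\gamma^2=\lim K/N<1$.
- **(A2) Signal strength.** $\theta\le\theta_k\le\bar\theta$ for positive constants $\theta,\bar\theta$. In the *flat case*, the $\theta_k$ have a common value that tends to $\theta$.
- **(A3) Unknown orientation.** $U$ is uniformly distributed.

Our estimators are rotation equivariant, so their guarantees also hold for each fixed $U$. Until Section 4, the observations are $\mathcal N(0,I_P+M_2)$. A *rule* is a possibly randomized function of the data with values in $\mathbb R^{K\times P}$. It may use every parameter except $U$. Limits of random quantities are in probability.

**Spectrum of the sample covariance.** Let $y_1\ge\dots\ge y_P$ be the eigenvalues of $Y=(\hat\Sigma-I)/\sqrt c$, and let $Y_+=\operatorname{Diag}(y_1,\dots,y_K)$. Indices $i$ and $j$ always satisfy $i\le K<j$. Put
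$$h(x)=\frac{x}{1+\gamma x},\qquad \Gamma(x)=\frac{x+\gamma}{1+\gamma x}.$$

**Theorem 1** (adapted from [11]–[14]). *Suppose that the spectral distribution of $M_2/\sqrt c$ tends to $\nu$, and define*
$$\varphi(x)=x+(1+\gamma x)\int\frac{1+\gamma u}{x-u}\,d\nu(u).$$

1. *With high probability $\|Y\|\le C$, and the spectral distribution of $Y$ has a limit $\rho$. There is an analytic function $x(z)$ on $\mathbb C\setminus\operatorname{supp}\rho$, preserving both half-planes and with $x(z)\sim z$ at infinity, such that*
$$\varphi(x(z))=z,\qquad \int\frac{d\rho(t)}{z-t}=\Gamma(z)-h(x(z)).$$
2. *If $e\in(0,\theta)$ and $\varphi'(e)>0$, then $y=\varphi(e)\notin\operatorname{supp}\rho$ and $x(y)=e$. For some $\delta>0$, we have $y_{K+1}+\delta<y<y_K-\delta$ with high probability.*
3. *In the flat case, $\max_k\operatorname{dist}(y_k,\operatorname{supp}\rho)\to0$.*

For $\gamma>0$, these are the Marchenko–Pastur and exact separation theorems [11] after rescaling. For $\gamma=0$, the normalized white Wishart matrix is orthogonally invariant, has a semicircular limit and has extreme eigenvalues tending to $\pm2$. Thus $Y$ can be coupled with $M_2/\sqrt c+\mathrm{GOE}$ up to $o(1)$ in norm, and [12]–[14] apply.

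In the flat case,
$$\frac{\varphi(b)-\varphi(a)}{b-a}=1-\frac{1-\kappa}{ab}-\frac{\kappa(1+\gamma\theta)^2}{(\theta-a)(\theta-b)}.\tag{2}$$
Hence $\varphi'$ is strictly concave on $(0,\theta)$. It is positive somewhere exactly when $\theta>\theta_\star$, where $\theta_\star>1$ is the unique solution of
$$\boxed{\ \theta_\star^{2/3}=(1-\kappa)^{1/3}+\kappa^{1/3}(1+\gamma\theta_\star)^{2/3}.\ }\tag{3}$$
This is the known condition for a spectral gap to open. We will show that it is also the statistical threshold for whitening.

For $\theta>\theta_\star$, let $(e_-,e_+)\subset(0,\theta)$ be the interval where $\varphi'>0$, and let $J$ be its image under $\varphi$. The endpoints of $J$ lie in $\operatorname{supp}\rho$, since otherwise we could differentiate $\varphi(x(z))=z$ at a zero of $\varphi'$.

Call a deterministic sequence of spectra *regular* if its distribution tends to $\rho$, it satisfies item 3, and exactly $K$ eigenvalues lie above the midpoint of $J$. In the flat case there are sets $\mathcal G_P$ of spectra, of probability tending to one, from which every selection is regular.

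## 3. Whitening with many components

### 3.1. Worst-case alignment and phase transition

For $\theta>\theta_\star$, define
$$\boxed{\ \psi=\max\left\{\frac{h(b)-h(a)}{h(\theta)}:\ 0<a<b<\theta,\ \ \frac{1-\kappa}{ab}+\frac{\kappa(1+\gamma\theta)^2}{(\theta-a)(\theta-b)}\le1\right\}\ }\tag{4}$$
and let $(a_\star,b_\star)$ be a maximizer.

**Theorem 2** (Limit of the worst-case alignment). *Assume (A1)–(A3) and $\theta>\theta_\star$. Then*
$$\lambda_{\min}(\hat U_K^\top UU^\top\hat U_K)\ge\psi-o(1).$$
*In the flat case, the left side converges to $\psi$. In all cases, $\chi(\hat U_K^\top)\le\bar\theta/(\theta\psi)+o(1)$.*

The proof takes four lemmas. We work in an eigenbasis of $Y$ and split $U$ into its first $K$ rows $U_1$ and its remaining rows $U_2$. Let $D=\operatorname{Diag}(\theta_k/(1+\ell_k))$, let $O$ be the orthogonal polar factor of $U_1D^{1/2}$, and set
$$A=ODO^\top,\qquad \Xi=U_2O^\top,\qquad Z=\Xi A^{1/2}.$$
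The alignment in Theorem 2 equals $1-\|\Xi\|^2$.

**Lemma 1** (Exact posterior). *Given the data and $O$, the density of $Z$ is proportional to*
$$\exp\Big(-\frac P2\sum_{i,j}(y_i-y_j)Z_{ji}^2\Big)\,L(\Xi),\qquad L(\Xi):=\frac{\mathbf 1_{\|\Xi\|<1}}{\det(I-\Xi^\top\Xi)^{1/2}}.$$

*Proof.* Under the prior, $U_2$ has density proportional to $L$ [15, Ch. 7]. By invariance under rotations of the first $K$ coordinates, $O$ is independent of $U_2$. The likelihood is proportional to $\exp(\frac P2\operatorname{tr}(YUDU^\top))$. The two diagonal blocks of $UDU^\top$ are $A-Z^\top Z$ and $ZZ^\top$, so the trace equals $\operatorname{tr}(Y_+A)-\sum_{i,j}(y_i-y_j)Z_{ji}^2$. ∎

Let $\mathbb P_0$ denote the law obtained by dropping $L$. Under $\mathbb P_0$, the $Z_{ji}$ are independent centered Gaussians with variances $s_{ij}=1/(P(y_i-y_j))$. Define
$$F_P(y)=\frac1P\sum_k\frac1{|y-y_k|},\qquad F(y)=\int\frac{d\rho(t)}{|y-t|}.$$

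**Lemma 2** (Norm of the Gaussian matrix).

*(a) If the spectra are bounded and $y_K-y_{K+1}\ge\delta$, then $\mathbb E_0\|Z\|\le\min_{y_{K+1}<y<y_K}F_P(y)^{1/2}+o(1)$.*

*(b) In the flat case with regular spectra, $\|Z\|^2\to\inf_JF$ under $\mathbb P_0$. Moreover, for continuous $f$, the matrix $f(Y_+)(I-\Xi^\top\Xi)f(Y_+)$ has a limiting spectral distribution, the same for all regular spectra. Its extreme eigenvalues converge to the endpoints of the support.*

*Proof.* Consider the system
$$\frac1{p_i}=t-\sum_js_{ij}q_j,\qquad \frac1{q_j}=1-\sum_is_{ij}p_i,\tag{5}$$
and the rational functions
$$R_-(y)=t-\frac1P\sum_j\frac{q_j}{y-y_j},\qquad R_+(y)=1-\frac1P\sum_i\frac{p_i}{y_i-y}.$$
Extend $F_P$ from the gap as a rational function. If (5) has a positive solution, comparing residues and values at infinity gives
$$R_-R_+=t-F_P.$$
Since $R_-(y_{K+1}^+)=-\infty$ and $R_-(y_K)=1/p_K>0$, the function $R_-$ vanishes in the gap. Therefore $t\ge\min F_P$.

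Conversely, let $t>\min F_P$. Then $t-F_P$ has two zeros in the gap and one between any two consecutive distinct poles on the same side. By degree, these are all its zeros. Pair each lower pole with the next zero to its right, and each upper pole with the next zero to its left. This factors $t-F_P$ as $R_-R_+$, with $R_-(\infty)=t$, $R_+(\infty)=1$, $R_-(y_i)>0$ and $R_+(y_j)>0$. Taking residues shows that $p_i=1/R_-(y_i)$ and $q_j=1/R_+(y_j)$ solve (5).

(a) Let $X$ be the symmetric dilation of $Z$. Since $s_{ij}=O(1/P)$, the norm bound of [16, Thm. 1.2] and Lehner's formula [17] give
$$\mathbb E_0\|X\|\le\inf_{Q\succ0}\lambda_{\max}\big(Q^{-1}+\mathbb E_0[XQX]\big)+o(1).$$
For $Q=\operatorname{Diag}(\sqrt t\,p,\ q/\sqrt t)$, the matrix on the right is $\sqrt t\,I$.

(b) Round each $y_k$ to the nearest point of a finite $\eta$-net of $\operatorname{supp}\rho$, chosen so that no cell boundary is an atom. Using the same standard Gaussians gives a matrix $Z_\eta$ with $\|Z-Z_\eta\|\le C\eta$, except with exponentially small probability.

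Every cell has positive mass, and $Z_\eta$ is a fixed polynomial in a GOE matrix and the coordinate projections onto the cells. Self-adjoint polynomials in these matrices have limiting spectral distributions and no outliers [14]. Letting $\eta\to0$ proves the second assertion, and shows that $\|Z\|$ converges.

Let $t>\lim\|Z_\eta\|^2$. The cell averages of the diagonals of $(t-Z_\eta^\top Z_\eta)^{-1}$ and $t(t-Z_\eta Z_\eta^\top)^{-1}$ have positive limits. These satisfy the standard equations for a variance profile [18], which are (5) with the cell masses as weights. By the first paragraph, $t$ is at least the minimum of the rounded $F$ over the rounded gap. Fatou's lemma, as $\eta\to0$, yields $\lim\|Z\|^2\ge\inf_JF$. Part (a) gives the reverse inequality. ∎

**Lemma 3** (The determinant is harmless). *Suppose that $Ps_{ij}$ and the eigenvalues of $A$ lie in $[1/C,C]$, and that $\mathbb E_0\|\Xi\|\le1-2\delta$. For large $P$, every event $\mathcal E$ has posterior probability at most $C'\,\mathbb P_0(\mathcal E)^{1/4}$.*

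*Proof.* Let $\sigma_k$ be the singular values of $\Xi$. Write $L=L_0L_1$ with
$$L_0=\prod_k\big(1-\min(\sigma_k,1-\delta)^2\big)^{-1/2}.$$
The function $\log L_0$ is $O(\sqrt P)$-Lipschitz in Frobenius norm. By Gaussian concentration, $\tilde L_0=L_0e^{-\mathbb E_0\log L_0}$ has bounded moments of every order, and by Jensen's inequality $\mathbb E_0\tilde L_0\ge1$. Since $L_1=1$ with probability tending to one, $\mathbb E_0[\tilde L_0L_1]\ge1-o(1)$. By Hölder's inequality with exponents $4,12,3/2$, it remains to bound $\mathbb E_0L_1^{3/2}$.

Let $n$ count the singular values above $1-\delta$. On $\{n=k\}$, the Frobenius distance from $\Xi$ to $\{\|\Xi\|\le1-3\delta/2\}$ is at least $\delta\sqrt k/2$. Concentration gives $\mathbb P_0(n=k)\le e^{-c_0kP}$.

Now use singular value coordinates, with the $\sigma_k$ unordered. Given all other coordinates, one singular value has density proportional to $|g(\sigma)|e^{-v(\sigma)}$. Here $g$ is a polynomial of degree at most $P$, coming from the Jacobian, and $|v'|\le CP^2$ on $\{\|\Xi\|\le1\}$. Markov's polynomial inequality on $[1-P^{-2},1]$ gives $\sup|g|\le CP^4\int|g|$ on that interval. Consequently,
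$$\int_{1-\delta}^1(1-\sigma)^{-3/4}|g|e^{-v}\le CP^4\int_{1-\delta}^1|g|e^{-v}.$$
On $\{\|\Xi\|<1\}$ we have $L_1^{3/2}\le\prod_{\sigma_k>1-\delta}(1-\sigma_k)^{-3/4}$. Applying the last inequality once for each factor gives
$$\mathbb E_0L_1^{3/2}\le\sum_{k\ge0}(CP^4)^ke^{-c_0kP}\le2.\qquad∎$$

Write $F=F_-+F_+$ for the contributions of the spectrum below and above the gap.

**Lemma 4** (Evaluation of $F$). *In the flat case, let $y\in J$ and let $a<e<b$ be the three solutions of $\varphi=y$ in $(0,\theta)$. Then*
$$F_-(y)=h(a),\qquad F_+(y)=h(\theta)-h(b),\qquad \inf_JF=h(\theta)(1-\psi).$$
*For any $\nu$ allowed by (A2) and any $e\in(e_-,e_+)$, we have $\varphi'(e)>0$, and $F(\varphi(e))$ is at most its value in the flat case.*

*Proof.* Take a general $\nu$ and $y=\varphi(e)$. The divided difference of $\varphi$ between $a$ and $e$ is $1-\pi(\mathbb R)$, where
$$d\pi(u)=\frac{(1+\gamma u)^2\,d\nu(u)}{(u-a)(u-e)}.$$
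For $0<a\le e$, this density decreases on $u\ge\theta$, and the total mass diverges as $a\to0$. Hence $\varphi'(e)>0$, and $\varphi(a)=y$ for some $a>0$ no larger than in the flat case. For that $a$, the measure $\pi$ is a probability and
$$\varphi(x)-y=(x-a)(x-e)\int\frac{d\pi(u)}{x-u}.\tag{6}$$
The integral has no nonreal or negative zero. It decreases on $(0,\theta)$ and is positive at $e$, so it has no zero in $(0,e]$ either.

Take a circle through a large negative number and a point slightly to the left of $y$. Cauchy's formula and the substitution $z=\varphi(x)$ give
$$F_-(y)=\frac1{2\pi\mathrm i}\oint\frac{\Gamma(z)}{y-z}\,dz+\frac1{2\pi\mathrm i}\oint\frac{h(x)\varphi'(x)}{\varphi(x)-y}\,dx.$$
The second contour encloses one zero of $\varphi-y$, namely $a$, and one pole, namely $0$. If $\gamma>0$, the integrands also have residues $\pm(1-\gamma^{-2})/(y+\gamma^{-1})$ at $-1/\gamma$, which cancel. Thus $F_-(y)=h(a)-h(0)=h(a)$. By Theorem 1, $F_+(y)=h(a)+h(e)-\Gamma(y)$.

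For $x\in\{a,e\}$, the equation $\varphi(x)=y$ implies
$$(1+\gamma y)h(x)\big(\Gamma(y)-h(x)\big)=1+\int\frac{u\,d\nu}{x-u},\qquad \frac{1+\gamma y}{1+\gamma x}=1+\gamma\int\frac{1+\gamma u}{x-u}\,d\nu.$$
Subtracting the two instances of each identity and using $\pi(\mathbb R)=1$, we find
$$F_+(y)=\frac{T_0}{1-\gamma T_1},\qquad T_m:=\int\frac{u(1+\gamma u)^m\,d\nu(u)}{(u-a)(u-e)}.$$
The denominator equals $\int(1+\gamma u)^{-1}d\pi>0$. Both integrands decrease in $u\ge\theta$ and increase in $a$. So the flat case maximizes both $F_-$ and $F_+$.

In the flat case, (6) gives $\pi(\{\theta\})=1-b/\theta$. Then $T_m=(\theta-b)(1+\gamma\theta)^{m-2}$, and $F_+=h(\theta)-h(b)$.

Finally, by (2), a pair $a'<b'$ is feasible in (4) exactly when $\varphi(a')\le\varphi(b')$. On $(0,\theta)$, the function $\varphi$ decreases from $+\infty$, increases, and then decreases to $-\infty$. A feasible pair therefore has $\varphi(a')\in\bar J$ and lies between the outer solutions of $\varphi=\varphi(a')$. Hence $h(\theta)\psi=\sup_{y\in J}(h(b)-h(a))$. ∎

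*Proof of Theorem 2.* Pass to a subsequence along which $\nu$ exists. We have $A\succeq(h(\theta)-o(1))I$. Theorem 1 and Lemmas 2(a) and 4 then give $\mathbb E_0\|\Xi\|\le\sqrt{1-\psi}+o(1)$ with high probability, uniformly in $O$. The norm concentrates under $\mathbb P_0$, and Lemma 3 transfers the bound to the posterior. In the flat case, Lemma 2(b) supplies equality. ∎

**Remark 1** (Few components). As $\kappa\to0$ with $\theta>1$ fixed, $(a_\star,b_\star)\to(1/\theta,\theta)$. Then $\psi\to(1-\theta^{-2})/(1+\gamma/\theta)$, which is the alignment factor used in [1].

### 3.2. Limits of corrected whitening

Consider the flat case with $\theta>\theta_\star$. A *scalar correction* is a rule $W_f=f(Y_+)\hat U_K^\top$ with $f$ continuous and positive. This is the form proposed in [1]. By Lemmas 2(b) and 3, $\chi(W_f)$ has a deterministic limit $\chi_f$. Put $\chi_\star=\inf_f\chi_f$.

**Theorem 3** (Optimal condition number). *Assume (A1)–(A3) in the flat case.*

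*(a) If $\theta>\theta_\star$, every rule satisfies $\chi(W)\ge\chi_\star-o(1)$, and*
$$1<\frac{h(\theta)-h(a_\star)}{h(b_\star)-h(a_\star)}\le\chi_\star\le\frac1\psi.\tag{7}$$

*(b) If $\theta\le\theta_\star$, every rule satisfies $\chi(W)\to\infty$.*

Together with Theorem 2, this shows that a bounded condition number can be guaranteed under (A2) if and only if $\theta>\theta_\star$. We prove the lower bound in a stronger form, which Section 4 will need.

**Lemma 5.** *In the flat case, let $\theta>\theta_\star$ and $\chi_0<\chi_\star$. There is $c_1>0$ such that, for large $P$ and every rule,*
$$\mathbb P\big((y_k)\in\mathcal G_P,\ \chi(W)\le\chi_0\big)\le e^{-c_1P^2}.$$

*Proof.* Suppose not. Along a subsequence, there are then regular spectra and deterministic matrices $W$ for which $\{\chi(W)\le\chi_0\}$ has posterior probability $e^{-o(P^2)}$. By Lemma 3, the same holds under $\mathbb P_0$. Here $\chi(W)$ is the condition number of $WVV^\top W^\top$, where
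$$V=V(\Xi)=\begin{pmatrix}(I-\Xi^\top\Xi)^{1/2}\\ \Xi\end{pmatrix}.$$
We will turn $W$ into a scalar correction that beats $\chi_\star$.

*Step 1: normalization.* Scale $W$ so that its least singular value is 1. By the pigeonhole principle, there is $s_P\in[0,1]$ such that
$$\mathcal A=\{\|\Xi\|<1,\ \ s_PI\preceq WVV^\top W^\top\preceq\chi_0(s_P+1/P)I\}$$
has probability $e^{-o(P^2)}$. We may assume $s_P\to s$. Gaussian concentration of the distance to $\mathcal A$ provides a random $\Xi^\circ\in\mathcal A$ with $\mathbb E_0\|\Xi-\Xi^\circ\|_F^2=o(P)$.

Let $\bar\Xi$ equal $\Xi$ if $\|\Xi\|^2\le1-\psi/2$, and zero otherwise. The two differ with exponentially small probability. The matrix $\mathbb E_0[V(\bar\Xi)V(\bar\Xi)^\top]$ is block diagonal by symmetry. It is at least $2c_0I$ for some $c_0>0$, because $\psi>0$ and $Ps_{ij}$ is bounded below.

Replacing $\bar\Xi$ by $\Xi^\circ$ changes this expectation by $o(\sqrt P)$ in Frobenius norm, as follows by approximating the square root with polynomials. The new expectation thus dominates $c_0\Pi$ for a projection $\Pi$ of corank $o(P)$, and
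$$c_0W\Pi W^\top\preceq\chi_0(s_P+1/P)I.$$
All but $o(P)$ singular values of $W$ are therefore at most $C\sqrt{s_P+1/P}$. This forces $s>0$. Cap the remaining singular values, which is a change of rank $o(P)$, and write the resulting bounded matrix as $[W_1,W_2]$, with $W_1$ square.

*Step 2: a circular symmetry.* We pass to the tracial ultraproduct. It consists of uniformly bounded sequences of random complex $P\times P$ matrices, modulo those for which $P^{-1}\mathbb E_0\|\cdot\|_F^2\to0$ along a fixed free ultrafilter. It is a $C^*$-algebra with faithful trace $\tau=\lim P^{-1}\mathbb E_0\operatorname{tr}$. The spectrum of a self-adjoint element is the support of its limiting spectral distribution. Rectangular matrices are embedded as blocks, and inverses are taken in the $K\times K$ corner.

Both $\bar\Xi$ and $\Xi^\circ$ represent the same element $z$, and $\|z\|^2=1-\psi$ by Lemmas 2(b) and 4. Let $w_1,w_2$ be the classes of $W_1,W_2$. By Step 1, the element $m(z)=w_1(1-z^*z)^{1/2}+w_2z$ satisfies
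$$\|m(z)\|^2\le\chi_0s,\qquad\|m(z)^{-1}\|^2\le1/s.\tag{8}$$

Let $z'$ come from an independent copy of $\Xi$, and put
$$z_{\alpha,\beta}=e^{\mathrm i\beta}\cos\alpha\;z+\sin\alpha\;z'.$$
We claim that its joint $*$-moments with deterministic elements do not depend on $(\alpha,\beta)$. Expand a moment with $2n$ Gaussian factors by Wick's formula. For a fixed $y\in J$, write
$$s_{ij}=\frac1P\int_0^\infty e^{-u(y_i-y)}e^{-u(y-y_j)}\,du.$$
Each pairing becomes a convergent integral of $P^{-n-1}$ times a product of traces of bounded matrices. There is one trace for each vertex of the surface obtained by gluing the corresponding sides of a $2n$-gon.

Only pairs joining two unstarred or two starred factors depend on $(\alpha,\beta)$. Such a pair makes the surface nonorientable, so by Euler's formula it has at most $n$ vertices. These pairings contribute $O(1/P)$, which proves the claim. Since $\tau$ is faithful, (8) holds for every $z_{\alpha,\beta}$.

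*Step 3: removing $w_2$.* We use the tracial winding number, as in [19]. The element $m=m(z_{\alpha,\beta})$ is smooth in $(\alpha,\beta)$, because $\|z_{\alpha,\beta}\|<1$. Cyclicity gives $\partial_\alpha\tau(m^{-1}\partial_\beta m)=\partial_\beta\tau(m^{-1}\partial_\alpha m)$. Hence
$$\frac1{2\pi\mathrm i}\int_0^{2\pi}\tau(m^{-1}\partial_\beta m)\,d\beta\tag{9}$$
is independent of $\alpha$. It vanishes at $\alpha=\pi/2$.

At $\alpha=0$ we have $m=p(e^{\mathrm i\beta})$, where
$$p(\zeta)=w_1r+\zeta w_2z=p(1)\big(1+(\zeta-1)v\big),\qquad r=(1-z^*z)^{1/2},\quad v=p(1)^{-1}w_2z.$$
Invertibility on $|\zeta|=1$ means that the spectrum of $v$ avoids the line $\operatorname{Re}\lambda=1/2$. By the holomorphic functional calculus, (9) is the trace of the Riesz idempotent of $v$ for the half-plane $\operatorname{Re}\lambda>1/2$. An idempotent is similar to a projection, so it vanishes when its trace does.

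It follows that $p$ is invertible on the whole closed disc. The maximum principle, applied to $p$ and $p^{-1}$, gives the bounds (8) for $p(0)=w_1r$. With $H=s(w_1^*w_1)^{-1}$, they read
$$H\le r^2\le\chi_0H.\tag{10}$$

*Step 4: making the correction scalar.* Represent $H$ by bounded deterministic real symmetric matrices. With $S=I-\Xi^\top\Xi$, consider the convex functional
$$\mathcal L_\epsilon(H)=P^{-1}\mathbb E_0\operatorname{tr}\big[(H-S-\epsilon I)_++(S-\chi_0H-\epsilon I)_+\big].$$
By (10), $\mathcal L_0(H)\to0$ along the ultrafilter.

Group $y_1,\dots,y_K$ according to a grid of mesh $\eta$. Rounding them up to the grid changes $\Xi$ by $O(\eta)$ in norm, except with exponentially small probability. It also makes the law of $\Xi$ invariant under right multiplication by any orthogonal $Q$ that preserves the groups. Therefore
$$\mathcal L_{C\eta}(QHQ^\top)\le\mathcal L_0(H)+o(1),$$
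uniformly in $Q$ and in the position of the grid.

Average $QHQ^\top$ over Haar-distributed $Q$ and over a uniform shift of the grid. The result has the form $g_P(Y_+)$ with $g_P$ bounded. Two points $y,y'$ fall in different cells with probability at most $|y-y'|/\eta$, so $g_P$ can be taken $C/\eta$-Lipschitz. Let $g$ be its uniform limit along the ultrafilter. Jensen's inequality gives
$$g(Y_+)-C\eta\le r^2\le\chi_0\,g(Y_+)+C\eta$$
in the ultraproduct. Since $r^2\ge\psi$, we have $g\ge\psi/(2\chi_0)$ on the upper part of $\operatorname{supp}\rho$ for small $\eta$. Take $f=g^{-1/2}$ there. Lemma 2(b) gives $\chi_f\le\chi_0+O(\eta)<\chi_\star$, a contradiction. ∎

*Proof of Theorem 3.* (a) Lemma 5 proves optimality, and $f=1$ gives $\chi_\star\le1/\psi$. For any $f$, Lemma 2(b) yields (10) with $\chi_0=\chi_f$ and $H$ proportional to $f(Y_+)^{-2}$. As $H$ is deterministic,
$$\mathbb E_0[r^2]\le\chi_fH\le\chi_fr^2.$$
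The matrix $\mathbb E_0[I-\Xi^\top\Xi]$ is diagonal, with entries at least $1-F_-(y)/h(\theta)-o(1)$ for every $y\in J$. The bottom of the spectrum of $r^2$ is $\psi$. Lemma 4 therefore gives $\chi_f\psi\ge1-h(a_\star)/h(\theta)$, which is the lower bound in (7). It exceeds one because $b_\star<\theta$.

(b) The constraint in (4) gives $\theta-a_\star\ge\sqrt\kappa\,(1+\gamma\theta)$, so (7) implies $\chi_\star\ge\sqrt\kappa/(\theta\psi)$. At $\theta=\theta_\star$, the function $\varphi$ is strictly decreasing on $(0,\theta)$. By (2) and compactness, $\psi\to0$ and hence $\chi_\star\to\infty$ as $\theta\downarrow\theta_\star$.

Now let $\theta\le\theta_\star<\theta'$. Given data of strength $\theta'$, add independent Gaussian noise of variance $\theta'/\theta-1$ and multiply by $\sqrt{\theta/\theta'}$. This produces data of strength $\theta$ with the same $U$. In the flat case, $\chi(W)$ depends only on $W$ and $U$. Every rule at $\theta$ thus obeys the lower bound at $\theta'$. Let $\theta'\downarrow\theta_\star$. ∎

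## 4. Application to spherical GMM

We return to (1), with $\min_k\omega_k\ge c_0/K$ and $N/(P\log P)\to\infty$, so that $\gamma=0$. Order $K\log K$ samples are needed merely to observe every component. In the flat case, the means are $\mu_k=\sqrt{\ell/\omega_k}\,u_k$, where $\ell$ is the common spike and the $u_k$ are the columns of $U$.

### 4.1. Transfer to mixtures

**Theorem 4.** *For these mixtures, under (A1)–(A3):*

*(a) Theorem 2 holds, and scalar corrections have the same limits $\chi_f$.*

*(b) Theorem 3 holds for all rules that depend on the data only through $\hat\Sigma$.*

*(c) If the weights are equal and $\|\mu_k\|\to0$ (equivalently, $N/P^3\to\infty$), Theorem 3 holds for all rules.*

*Proof.* (a) In both models, the data matrix is $U\Lambda^{1/2}S+E$, where $\Lambda=\operatorname{Diag}(\ell_k)$, the columns of $S$ have second moment $I_K$, and $E$ is standard Gaussian. Put $\Delta=SS^\top/N$. By rotation invariance of $E$, we can generate $\hat\Sigma$ from the matrix
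$$[\sqrt N\,U\Lambda^{1/2}\Delta^{1/2},\ 0]+E.\tag{11}$$
In the Gaussian model, $\Delta$ is a Wishart matrix. In the mixture, its eigenvalues are $N_k/(N\omega_k)$, where $N_k$ is the size of class $k$. In both cases, $\|\Delta-I\|\to0$ and $\mathbb E\|\Delta-I\|_F^2=O(K^2/N)$.

Using the same $E$ in (11) couples the two versions of $Y$ up to $o(1)$ in norm. Because of the gap, $\hat U_K\hat U_K^\top$ and $W_f^\top W_f$ are continuous functions of $Y$. This proves (a). We may also enlarge $\mathcal G_P$ so that its probability tends to one in both models.

(b) Let $\mathbb Q$ and $\mathbb P$ be the laws of $(U,\hat\Sigma)$ in the mixture and in the Gaussian model. Let $\Delta,\Delta'$ be the corresponding matrices in (11). Convexity of relative entropy and data processing give
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\frac{N\ell}2\,\mathbb E\|\Delta^{1/2}-\Delta'^{1/2}\|_F^2=O(\ell K^2)=o(P^2).$$
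For $\theta>\theta_\star$, apply the inequality
$$\mathbb Q(\mathcal E)\le\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2}{\log(1/\mathbb P(\mathcal E))}\tag{12}$$
to the event in Lemma 5. For $\theta\le\theta_\star$, add noise as before. By rotation invariance, the new sample covariance can be simulated from the old one.

(c) Reveal $\bar\mu=K^{-1}\sum_k\mu_k$ to the rule. All means have the same component along $\bar\mu$, so this coordinate of the data carries no further information. The other $P-1$ coordinates form a centered mixture with covariance $I+\ell U'U'^\top$, where $U'$ is a uniform frame of rank $K-1$.

Choose a $(K-1)\times K$ matrix $B$ with orthonormal rows and $BW\bar\mu=0$. By interlacing, $BW$ has condition number at most $\chi(W)$ in the reduced problem. The coupling in (a) applies to this problem too. It remains to compare its full data with those of the Gaussian model.

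Let $p$ and $q$ be the two densities of one observation given $U$, and let $\phi$ be the standard normal density. Since $K\ell=\|\mu_k\|^2\to0$, we have $\phi/q\le(1+\ell)^{K/2}\le2$. Let $\xi$ be uniform on the vectors $\mu_k-\bar\mu$, and let $\zeta\sim\mathcal N(0,\ell U'U'^\top)$. Their first two moments agree, so the Hermite expansion gives
$$\mathrm{KL}(p\|q)\le2\int\frac{(p-q)^2}{\phi}=2\sum_{n\ge3}\frac{\|\mathbb E\xi^{\otimes n}-\mathbb E\zeta^{\otimes n}\|^2}{n!}.$$
The centered means have inner products $K\ell\,\delta_{kl}-\ell$. Hence $\|\mathbb E\xi^{\otimes n}\|^2\le(K\ell)^n/K+\ell^n$. Also,
$$\sum_{n\ge3}\frac{\|\mathbb E\zeta^{\otimes n}\|^2}{n!}=(1-\ell^2)^{-(K-1)/2}-1-\frac{(K-1)\ell^2}2=O(K^2\ell^4).$$
The relative entropy of the $N$ observations is therefore $O(NK^2\ell^3)=O(P^2K\ell)=o(P^2)$. We conclude by (12) and the addition of noise, as in (b). ∎

### 4.2. Illustration

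**Example 1.** Take $\gamma=0$ and $\kappa=1/2$, so that $\theta_\star=2$. Problem (4) is then convex and invariant under $(a,b)\mapsto(\theta-b,\theta-a)$. Its solution has $a_\star+b_\star=\theta$ and $a_\star b_\star=1$. Therefore
$$\psi=\sqrt{1-\frac4{\theta^2}},\qquad\frac12\Big(1+\frac1\psi\Big)\le\chi_\star\le\frac1\psi.$$
For $1<\theta\le2$, every spike satisfies the condition of [1], yet every covariance-based whitening matrix has a diverging condition number.

**Example 2.** The shift of the threshold is of order $\kappa^{1/3}$, so it matters even at small rank. In the Gaussian model with $N=P$ and $K=P/100$, equation (3) gives $\theta_\star\approx1.68$ instead of 1.

**Remark 2** (Scope). As in [1], [2], a whitening matrix has exactly $K$ rows, and the lower bounds rely on this. The threshold is a worst-case statement over (A2), with the flat case as the hard instance. For mixtures with $N=O(P^3)$, we make no claim about rules that use more than $\hat\Sigma$.

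## 5. Conclusion

When the number of components is proportional to the dimension, well-conditioned whitening from the sample covariance becomes possible exactly at the threshold (3), and the worst-case alignment is given by (4). In the flat case, scalar corrections of the kind introduced in [1] remain optimal, but neither they nor any other covariance-based rule can restore orthogonality. A closed form for $\chi_\star$ within the bounds (7) remains open.
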